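\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\EL}{\mathcal{L}}
\newcommand{\Reg}{\mathrm{Reg}_T}
\DeclareMathOperator{\val}{val}

\title{A Short Proof of the Nash Equilibrium Regret Bound\\ for Zero-Sum Games with Evolving Payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit Online Matrix Games, where two players face an arbitrary sequence of zero-sum games and try to match the value of their sum. Cardoso, Abernethy, Wang and Xu proved that playing a regularized equilibrium of the past games achieves this with error $O(\sqrt{T}(\ln T+\ln d))$, for $T$ rounds and $d$ actions. We give a short proof of their theorem, and of its general convex-concave form, for the same algorithms and parameters and with smaller constants. The proof sums one elementary inequality for the value of a perturbed game and never compares two consecutive equilibria. The same inequality yields the bound $\sqrt{2T\ln d}$, with the best possible constant, when the regularizer has a fixed weight. It also improves the rate under bandit feedback from $T^{5/6}$ to $T^{3/4}$, up to a logarithm.
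\end{abstract}

\section{Introduction}
We study two players who choose their strategies together in a sequence of zero-sum games, each revealed only after it has been played. They want their total payoff to be close to the equilibrium payoff of the summed game. The main theorem of Cardoso, Abernethy, Wang and Xu \cite{CAWX} says that this is possible for every sequence of games, with an error that is nearly $\sqrt T$ in the number of rounds and logarithmic in the number of actions. Our aim is to prove this theorem in a simpler way.

Section~\ref{sec:problem} sets up the problem, Section~\ref{sec:contrib} lists our results, and Section~\ref{sec:related} compares the argument with earlier ones.

\subsection{Problem Formulation: Online Matrix Games}\label{sec:problem}
Let $X$ and $Y$ be nonempty compact convex subsets of finite-dimensional normed spaces. The \emph{value} of a continuous function $F:X\times Y\to\mathbb R$ is
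\[
\val(F)\triangleq\min_{x\in X}\max_{y\in Y}F(x,y).
\]
In round $t=1,\dots,T$ the players pick $(x_t,y_t)\in X\times Y$. A continuous function $\bar\EL_t$, convex in $x$ and concave in $y$, is then revealed, and Player 1 pays $\bar\EL_t(x_t,y_t)$ to Player 2. The \emph{Nash Equilibrium (NE) regret} is
\[
\Reg\triangleq\left|\sum_{t=1}^T\bar\EL_t(x_t,y_t)-\val\Big(\sum_{t=1}^T\bar\EL_t\Big)\right|.
\]
In an \emph{Online Matrix Game} (OMG), $X$ and $Y$ are the probability simplexes $\Delta_{d_1}$ and $\Delta_{d_2}$ with the norm $\|\cdot\|_1$, and $\bar\EL_t(x,y)=x^\top A_ty$ with $A_t\in[-1,1]^{d_1\times d_2}$. We write $d\triangleq\max\{d_1,d_2\}$.

\subsection{Main Contributions}\label{sec:contrib}
The main result of \cite{CAWX} is the full information guarantee, which appears there in a general form (Theorem 2) and in a matrix form (Theorem 3).
\begin{itemize}
\item First, we prove both forms at full strength, with the constant in the $\ln T$ term divided by $16$ (Theorems~\ref{thm:general} and~\ref{thm:matrix}). The key step, Lemma~\ref{lem:key}, follows directly from the definition of strong convexity. The only outside result in these proofs is the existence of saddle points, which is already needed to define the algorithm.
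\item Second, we deduce from the same lemma that a fixed regularization weight gives NE regret at most $\sqrt{2T\ln d}$ (Theorem~\ref{thm:fixed}).
\item Third, we recover the bandit guarantee of \cite{CAWX} and show that retuning its algorithm gives $O((d+\ln T)T^{3/4})$ (Theorem~\ref{thm:bandit}).
\end{itemize}
The last two items are by-products and play no part in the first.

\subsection{Related Work}\label{sec:related}
The closest works are \cite{CAWX} and its companion \cite{CWX}, to which the problem and the algorithms are due. Both adapt the be-the-leader method of \cite{KV} in three steps. Two inductions bound the regret of imaginary players who use $(x_{t+1},y_{t+1})$ in round $t$. A stability lemma, obtained from the optimality conditions of two consecutive games, bounds $\|x_t-x_{t+1}\|+\|y_t-y_{t+1}\|$. A Lipschitz estimate then passes from the imaginary players to the real ones. Lemma~\ref{lem:key} replaces all three steps. The remaining steps, which remove the regularizer and the truncation of the simplex, are condensed versions of those in \cite{CAWX}.

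We know of no other proof of the theorem. Later papers on time-varying games \cite{ZZLZ,ML,VB} discuss NE regret, but their upper bounds concern other measures, such as duality gaps and dynamic NE regret.

Our argument has a well-known one-player ancestor. Follow-the-Regularized-Leader can be analyzed by tracking the optimal value of the regularized objective, as in the strong FTRL lemma of \cite{McM} (see also \cite{Ora}) and the smooth potentials of \cite{ALST}. Lemma~\ref{lem:key} is a two-sided, two-player version of the one-round estimate in those analyses. That the first-order change in the value of a game is determined by its optimal strategies goes back to \cite{Gross,Mills}. Holding one player at the previous iterate is also a step in the inductions of \cite{CAWX,CWX}. What we add is the observation that, once this player is held fixed, the one-player estimate bounds every reply of the opponent at once, so the next equilibrium never has to be located.

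\section{Preliminaries}
This section collects the definitions and elementary facts that the proofs use.

\subsection{Convex Functions}
A function $f$ on a convex set is \emph{$\lambda$-strongly convex} if, for all $u,v$ and all $s\in[0,1]$,
\begin{equation}\label{eq:sc}
f((1-s)u+sv)\le(1-s)f(u)+sf(v)-\tfrac{\lambda}{2}s(1-s)\|u-v\|^2 .
\end{equation}
The subgradient definition in \cite{CAWX} implies \eqref{eq:sc}: expand around $(1-s)u+sv$ towards $u$ and towards $v$, and average with weights $1-s$ and $s$. We call $f$ $\lambda$-strongly concave when $-f$ satisfies \eqref{eq:sc}. A function of $(x,y)$ is \emph{$\lambda$-strongly convex-concave} if it is $\lambda$-strongly convex in $x$ and $\lambda$-strongly concave in $y$.

\subsection{Saddle Points and Values}
A \emph{saddle point} of $F$ is a pair $(x^*,y^*)$ with $F(x^*,y)\le F(x^*,y^*)\le F(x,y^*)$ for all $x,y$. It satisfies $F(x^*,y^*)=\val(F)$. By the minimax theorem \cite{Sion}, a continuous convex-concave function on $X\times Y$ has saddle points, and they are exactly the pairs formed by a min-max strategy and a max-min strategy. Since minima and maxima preserve inequalities, for any constants $a,b$,
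\begin{equation}\label{eq:mono}
a\le F-F'\le b\ \text{ on }X\times Y\quad\Longrightarrow\quad a\le\val(F)-\val(F')\le b .
\end{equation}

\subsection{Lipschitz Continuity}
A function $f$ is \emph{$G$-Lipschitz} if $|f(u)-f(v)|\le G\|u-v\|$ for all $u,v$. The \emph{sections} of $\EL$ through $(x^*,y^*)$ are the functions $\EL(x^*,\cdot)$ and $\EL(\cdot,y^*)$. If $\EL$ is $G$-Lipschitz jointly in $(x,y)$, as assumed in \cite{CAWX}, then all of its sections are $G$-Lipschitz. In an OMG one can always take $G=1$, because the entries of $A_ty$ and $A_t^\top x$ lie in $[-1,1]$.

\section{Online Matrix Games: Full Information}

\subsection{Saddle Point Regularized Follow-the-Leader}
We begin with general convex-concave payoffs. Algorithm~\ref{alg:sp} is the method of \cite{CAWX}.

\begin{algorithm}[tbh]
\caption{\textsc{SP-RFTL} \cite{CAWX}}\label{alg:sp}
\begin{algorithmic}
\STATE {\bfseries input:} any $(x_1,y_1)\in X\times Y$, a parameter $\eta>0$, regularizers $R_X,R_Y$
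\FOR{$t=1,\dots,T$}
\STATE Play $(x_t,y_t)$ and observe $\bar\EL_t$
\STATE $\EL_t(x,y)\gets\bar\EL_t(x,y)+\frac1\eta R_X(x)-\frac1\eta R_Y(y)$
\STATE $(x_{t+1},y_{t+1})\gets$ the saddle point of $F_t\triangleq\sum_{\tau=1}^t\EL_\tau$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:general}
Let $R_X,R_Y$ be nonnegative, $1$-strongly convex and $G_R$-Lipschitz. Suppose that, for each $t$, the sections of $\bar\EL_t$ through $(x_t,y_t)$ are $G$-Lipschitz. Then \textsc{SP-RFTL} satisfies
\[
\Reg\le\frac\eta2\Big(G+\frac{G_R}{\eta}\Big)^2(1+\ln T)+\frac T\eta\Big(\max_{x\in X}R_X(x)+\max_{y\in Y}R_Y(y)\Big).
\]
In particular, $\eta=\sqrt{T/\ln T}$ gives $\Reg=O(\sqrt{T\ln T})$.
\end{theorem}

With $G_R$ the larger of the Lipschitz constants of the two regularizers, this is Theorem 2 of \cite{CAWX} with $\frac12$ in place of $8$.\footnote{The tuning is printed in \cite{CAWX} as $\sqrt T/\ln T$. The rate stated there corresponds to $\sqrt{T/\ln T}$.} The bound holds for every realized sequence of payoffs, so the adversary may be adaptive.

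Complete proofs are in the Appendix, and we describe the idea here. When a new game is added to a strongly convex-concave one, the value changes by almost exactly the payoff of the new game at the old equilibrium.

\begin{lemma}\label{lem:key}
Let $F$ and $\EL$ be continuous on $X\times Y$, and let $(x^*,y^*)$ be a saddle point of $F$. Suppose that the sections of $\EL$ through $(x^*,y^*)$ are $K$-Lipschitz and that $F+\EL$ is $\lambda$-strongly convex-concave, with $\lambda>0$. Then
\[
\big|\val(F+\EL)-\val(F)-\EL(x^*,y^*)\big|\le\frac{K^2}{2\lambda}.
\]
\end{lemma}

To see why, keep Player 1 at $x^*$. By moving a distance $r$ from $y^*$, Player 2 gains at most $Kr$ to first order and loses $\lambda r^2/2$ to curvature, for a net gain of at most $K^2/(2\lambda)$. Keeping Player 2 at $y^*$ gives the other side.

By the lemma, the regularized payoff in round $t$ is close to $\val(F_t)-\val(F_{t-1})$. These differences telescope, and \eqref{eq:mono} removes the regularizers.

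\subsection{Logarithmic Dependence on the Number of Actions}
For matrix games both players use the shifted negative entropy
\[
R(z)\triangleq\ln n+\sum_{i=1}^nz_i\ln z_i\in[0,\ln n],\qquad z\in\Delta_n,
\]
with $n=d_1$ for $R_X$ and $n=d_2$ for $R_Y$. At a point with positive coordinates, its second derivative in direction $w$ is $\sum_iw_i^2/z_i\ge\|w\|_1^2$, by Cauchy--Schwarz. Hence $R$ is $1$-strongly convex, on the boundary too by continuity. For $0<\theta\le1/n$, let
\[
\Delta_{n,\theta}\triangleq\{z\in\Delta_n:z_i\ge\theta\text{ for all }i\}.
\]
On this set the partial derivatives $1+\ln z_i$ lie in $[\ln\theta,1]$, so $R$ is Lipschitz there with
\begin{equation}\label{eq:GR}
G_R=\max\{1,\ln(1/\theta)\}.
\end{equation}
The algorithm \textsc{OMG-RFTL} of \cite{CAWX} is \textsc{SP-RFTL} run with these regularizers on $\Delta_{d_1,\theta}\times\Delta_{d_2,\theta}$. We write $\val_\theta$ for the value over these restricted sets. The regret is still measured against the value over the full simplexes.

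\begin{theorem}\label{thm:matrix}
Let $G\in(0,1]$ be a Lipschitz constant, with respect to $\|\cdot\|_1$, of all the payoffs $x^\top A_ty$. Set $\eta=\sqrt T/G$ and $\theta=e^{-\eta G}$, and assume $\theta\le1/d$. Then \textsc{OMG-RFTL} satisfies
\[
\Reg\le2G\sqrt T(1+\ln T)+2\sqrt T\ln d+2dGTe^{-\sqrt T}.
\]
\end{theorem}

This is Theorem 3 of \cite{CAWX} with $2$ in place of $32$. It follows by substituting the parameters into Theorem~\ref{thm:general} and adding the cost of the restriction, which the next lemma bounds.

\begin{lemma}\label{lem:trunc}
If all sections of $S:\Delta_{d_1}\times\Delta_{d_2}\to\mathbb R$ are $K$-Lipschitz and $0<\theta\le1/d$, then $|\val_\theta(S)-\val(S)|\le2d\theta K$.
\end{lemma}

Both the restriction and the factor $\ln T$ come from adding a new copy of the regularizer in every round. Lemma~\ref{lem:key} does not require $F$ to be Lipschitz, so both disappear if the regularizer is added only once, at the start.

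\begin{theorem}\label{thm:fixed}
Let $d\ge2$ and $\lambda=\sqrt{T/(2\ln d)}$. In each round $t$, play the saddle point over $\Delta_{d_1}\times\Delta_{d_2}$ of $\sum_{\tau<t}x^\top A_\tau y+\lambda R_X(x)-\lambda R_Y(y)$. Then $\Reg\le\sqrt{2T\ln d}$.
\end{theorem}

When $d_2=1$, an OMG is the problem of prediction with $d$ experts and losses in $[-1,1]$. For that problem no bound $c\sqrt{T\ln d}$ with $c<\sqrt2$ can hold for all $T$ and $d$ \cite[Section 3.7]{CBL}. The constant in Theorem~\ref{thm:fixed} is therefore the best possible.

\section{Online Matrix Games: Bandit Feedback}
Suppose now that the players draw actions $i_t\sim x_t$ and $j_t\sim y_t$ independently and learn only the entry $(A_t)_{i_tj_t}$ of the matrix. The adversary may base $A_t$ on earlier rounds, but not on $(i_t,j_t)$. The algorithm \textsc{Bandit-OMG-RFTL} of \cite{CAWX} runs \textsc{OMG-RFTL}, with $\theta=\delta$, on the estimates
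\[
\hat A_t\triangleq\frac{(A_t)_{i_tj_t}}{x_t(i_t)\,y_t(j_t)}\,e_{i_t}e_{j_t}^\top,
\]
where $e_i$ denotes the $i$-th standard unit vector.

\begin{theorem}\label{thm:bandit}
For $0<\delta\le1/d$ and $\eta=1/\delta$, \textsc{Bandit-OMG-RFTL} satisfies
\[
\mathbb E\left|\sum_{t=1}^T(A_t)_{i_tj_t}-\val\Big(\sum_{t=1}^Tx^\top A_ty\Big)\right|
\le\frac{2(1+\ln T)}{\delta^3}+\frac{d\sqrt T}{\delta}+4d\delta T .
\]
\end{theorem}

The choice $\delta=T^{-1/6}$ made in \cite{CAWX} gives $O(dT^{5/6})$, which implies Theorem 5 there. The choice $\delta=T^{-1/4}$, allowed once $T\ge d^4$, gives $(5d+2+2\ln T)T^{3/4}$.

The proof splits the error as in \cite{CAWX} and also controls the estimation error by a second moment. The main saving is that Theorem~\ref{thm:general} involves only the sections through the point played. These are $\delta^{-1}$-Lipschitz, although an entry of $\hat A_t$ may be as large as $\delta^{-2}$.

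\section{Conclusion}
We showed that the NE regret bounds of \cite{CAWX} follow from tracking a single number, the value of the regularized cumulative game. In each round this number changes by the payoff just received, up to an error bounded by the maximum of a quadratic in one variable. The argument gives the sharp worst-case constant under full information. We do not know whether the exponent $3/4$ is optimal under bandit feedback.

\newpage
\appendix
\section{Omitted Proofs}

\subsection{The Main Theorem}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $H=F+\EL$ and $h(y)=H(x^*,y)-H(x^*,y^*)$. The function $h$ is $\lambda$-strongly concave and vanishes at $y^*$. Since $y^*$ maximizes $F(x^*,\cdot)$, we also have $h(y)\le K\|y-y^*\|$ for all $y$. Fix $y$ and put $r=\|y-y^*\|$. For $0<s<1$,
\[
s\,h(y)+\tfrac\lambda2s(1-s)r^2\le h\big((1-s)y^*+sy\big)\le Ksr .
\]
Dividing by $s$ and letting $s\to0$ gives $h(y)\le Kr-\frac\lambda2r^2\le\frac{K^2}{2\lambda}$. The function $x\mapsto H(x^*,y^*)-H(x,y^*)$ has the same three properties with respect to $x^*$, so it obeys the same bound. Therefore
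\[
H(x^*,y^*)-\frac{K^2}{2\lambda}\le\min_xH(x,y^*)\le\val(H)\le\max_yH(x^*,y)\le H(x^*,y^*)+\frac{K^2}{2\lambda}.
\]
Finally, $H(x^*,y^*)=\val(F)+\EL(x^*,y^*)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Put $F_0=0$ and $K=G+G_R/\eta$. The pair $(x_t,y_t)$ is a saddle point of $F_{t-1}$, trivially so for $t=1$. The sections of $\EL_t$ through it are $K$-Lipschitz, and $F_t=F_{t-1}+\EL_t$ is $(t/\eta)$-strongly convex-concave. By Lemma~\ref{lem:key},
\[
\Big|\val(F_T)-\sum_{t=1}^T\EL_t(x_t,y_t)\Big|
\le\sum_{t=1}^T\big|\val(F_t)-\val(F_{t-1})-\EL_t(x_t,y_t)\big|
\le\sum_{t=1}^T\frac{\eta K^2}{2t},
\]
which is at most $\frac\eta2K^2(1+\ln T)$. The two numbers
\[
\val(F_T)-\val\Big(\sum_{t=1}^T\bar\EL_t\Big)
\qquad\text{and}\qquad
\sum_{t=1}^T(\EL_t-\bar\EL_t)(x_t,y_t)
\]
both lie in $[-\frac T\eta\max R_Y,\frac T\eta\max R_X]$, the first by \eqref{eq:mono}. So passing from $\EL_t$ to $\bar\EL_t$ costs at most the length of this interval.
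\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trunc}]
For $n\in\{d_1,d_2\}$, the map $p(z)=(1-n\theta)z+\theta\mathbf 1$ sends $\Delta_n$ onto $\Delta_{n,\theta}$, and $\|p(z)-z\|_1\le2d\theta$. With $x$ and $y$ ranging over the full simplexes,
\[
\min_x\max_yS(x,p(y))\le\val_\theta(S)\le\min_x\max_yS(p(x),y),
\]
because the left side frees the minimizer and the right side frees the maximizer. By \eqref{eq:mono}, both sides are within $2d\theta K$ of $\val(S)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matrix}]
Let $S(x,y)=\sum_tx^\top A_ty$. Since $\theta=e^{-\sqrt T}$, equation \eqref{eq:GR} gives $G_R=\sqrt T=\eta G$. Theorem~\ref{thm:general} on the restricted simplexes then reads
\[
\Big|\sum_{t=1}^Tx_t^\top A_ty_t-\val_\theta(S)\Big|\le2G\sqrt T(1+\ln T)+2G\sqrt T\ln d .
\]
Lemma~\ref{lem:trunc} with $K=GT$ gives $|\val_\theta(S)-\val(S)|\le2dGTe^{-\sqrt T}$. Add the two bounds and use $G\le1$.
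\end{proof}

\subsection{The Two By-products}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Let $F_t(x,y)=\sum_{\tau\le t}x^\top A_\tau y+\lambda R_X(x)-\lambda R_Y(y)$. Both regularizers have minimum $0$, so $\val(F_0)=0$. Apply Lemma~\ref{lem:key} with $F=F_{t-1}$, $\EL=x^\top A_ty$ and $K=1$, and sum over $t$, to get
\[
\Big|\val(F_T)-\sum_{t=1}^Tx_t^\top A_ty_t\Big|\le\frac T{2\lambda}.
\]
Since $|R_X(x)-R_Y(y)|\le\ln d$, \eqref{eq:mono} yields $\Reg\le\frac T{2\lambda}+\lambda\ln d=\sqrt{2T\ln d}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bandit}]
Let $S(x,y)=\sum_tx^\top A_ty$ and $\hat S(x,y)=\sum_tx^\top\hat A_ty$. The sections of $x^\top\hat A_ty$ through $(x_t,y_t)$ are
\[
y\mapsto(A_t)_{i_tj_t}\frac{y(j_t)}{y_t(j_t)}
\qquad\text{and}\qquad
x\mapsto(A_t)_{i_tj_t}\frac{x(i_t)}{x_t(i_t)} .
\]
They are $\delta^{-1}$-Lipschitz, and $x_t^\top\hat A_ty_t=(A_t)_{i_tj_t}$. By \eqref{eq:GR}, $G_R/\eta\le1\le\delta^{-1}$. So, for every outcome of the sampling, Theorem~\ref{thm:general} gives
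\begin{equation}\label{eq:b1}
\Big|\sum_{t=1}^T(A_t)_{i_tj_t}-\val_\delta(\hat S)\Big|\le\frac{2(1+\ln T)}{\delta^3}+2\delta T\ln d .
\end{equation}

Let $N=\sum_t(\hat A_t-A_t)$. Given the earlier rounds and $A_t$, the entry $(\hat A_t)_{ij}$ has mean $(A_t)_{ij}$ and second moment $(A_t)_{ij}^2/(x_t(i)y_t(j))\le\delta^{-2}$. Hence $N_{ij}$ is a sum of $T$ martingale differences and $\mathbb E N_{ij}^2\le T/\delta^2$. On the simplexes, $|x^\top Ny|$ is at most the Frobenius norm $\|N\|_F$. By \eqref{eq:mono} and Jensen's inequality,
\begin{equation}\label{eq:b2}
\mathbb E\big|\val_\delta(\hat S)-\val_\delta(S)\big|\le\big(\mathbb E\|N\|_F^2\big)^{1/2}\le\frac{d\sqrt T}\delta .
\end{equation}

Lemma~\ref{lem:trunc} gives $|\val_\delta(S)-\val(S)|\le2d\delta T$. Add this to \eqref{eq:b1} and \eqref{eq:b2}, and use $\ln d\le d$.
\end{proof}

\end{document}
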